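\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\Cov}{{\rm Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\Large\bf First passage times to congested states of many-server systems with abandonment and general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Halfin-Whitt limit of the $M/G/n+G$ queue, for service times with a regular density and a finite third moment. This process solves a nonlinear convolution equation and is in general not Markovian. For every abandonment rate $\theta>0$ and staffing parameter $\beta$, we prove that the first passage time to a large level $b$ is asymptotically exponential, and we express its mean, up to a factor $1+o(1)$, in terms of the stationary tail. Under two explicit conditions on the renewal density of the service times, the mean is asymptotic to $Cb^{-1}\exp((b+\beta/\theta)^2/2\sigma^2)$ with $\sigma$ in closed form. The conditions hold for all $\theta$ when service times are hyperexponential or Pareto, and for small $\theta$ when they are phase-type or lognormal. In the Pareto and lognormal cases we express $C$ through the mean number of idle servers.

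\vspace{1.5mm}
\noindent{\it AMS Subject Classification}: 60K25, 60G70, 60F10, 60K05.
\end{abstract}

\section{Introduction}
Halfin and Whitt \cite{HW} showed that the $GI/M/n$ queue with unit service rate and arrival rate $n-\beta\sqrt n$ has a one-dimensional diffusion limit, and Garnett, Mandelbaum and Reiman \cite{GMR} added impatient customers. Measured service times are far from exponential, however; the call center data in \cite{BGM} are close to lognormal. For general service times the limit was found by Reed \cite{Reed} without abandonment and by Mandelbaum and Mom\v{c}ilovi\'c \cite{MM} with abandonment. For phase-type service times it is described by the piecewise Ornstein-Uhlenbeck process of Dai, He and Tezcan \cite{DHT}, whose ergodicity is due to Dieker and Gao \cite{DG}. In all these models the number of customers is roughly $n+\sqrt nX(t)$, and large values of $X$ are congested states.

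For exponential service times without abandonment, Maglaras and Zeevi \cite{MZ} computed the mean time to reach such a state. Fralix, Knessl and van Leeuwaarden \cite{FKL} found its Laplace transform and proved an exponential limit law with the exact normalization. Related results with abandonment are in \cite{PW,KL}. These works rely on a one-dimensional Markov structure. For general classes of service times, the results that we know of concern the stationary tail on a logarithmic scale. Without abandonment we refer to \cite{GM,GG,Puh}. With abandonment, Gamarnik and Stolyar \cite{GS} proved a sub-Gaussian bound for hyperexponential service times, and Dai and He \cite{DH} conjectured a value for the Gaussian exponent. Goldberg, Mukherjee and Li \cite{GML} disproved this conjecture. They computed the exponent for a mixture of two exponentials whose rates both exceed the abandonment rate $\theta$, and left other values of $\theta$ open.

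In this paper we obtain results with relative error $o(1)$ for the limit of the $M/G/n+G$ queue, assuming a regular service density with a finite third moment. For all $\theta>0$ and all $\beta$ we prove an exponential limit law for the first passage time and relate its mean to the stationary tail. Under two conditions on the renewal density we then find the exact asymptotics of both. This covers all hyperexponential and Pareto laws for every $\theta$, and lognormal and phase-type laws for small $\theta$. An Erlang example shows that some restriction is needed.

Mathematically, this is a Kramers problem to which the theory for smooth finite-dimensional diffusions \cite{Day,BR} does not apply. The drift has infinite memory, it has a kink exactly where the escape path starts, and $X$ need not be monotone in its input. We replace monotonicity by two inequalities. The first uses a multiplier of Zames and Falb \cite{ZF}. The second is an energy inequality for the customers in service, which takes over the role of the comparison with an always-busy system in \cite{GG,GML}. We also use Girsanov's theorem to compare different pasts, as in \cite{BM}, and count exceedances through their sojourn times, as in \cite{Ald,Ber}. Section \ref{sec:main} states the results, and Sections \ref{sec:one}--\ref{sec:classes} contain the proofs.

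\section{Main results}\label{sec:main}
Throughout, the service time distribution $F$ has mean one and a density $f$ that is absolutely continuous on $[0,\infty)$, with
\begin{equation}\label{A}
\int_0^\infty t^3f(t)\,\dd t<\infty,\qquad \int_0^\infty(1+t)|f'(t)|\,\dd t<\infty.
\end{equation}
Arrivals are Poisson with rate $n-\beta\sqrt n$, $\beta\in\R$, and the patience distribution has density $\theta\in(0,\infty)$ at the origin. Write $\bar F=1-F$ and $x^\pm=\max(\pm x,0)$, and let a hat denote a Laplace transform. Define
\[
R(t)=\int_{|t|}^\infty\bar F(s)\,\dd s,\qquad k(t)=\big(f(t)-\theta\bar F(t)\big)1_{\{t\ge0\}},
\]
and let $\zeta$ be the centered stationary Gaussian process with covariance $R$. Suppose the system starts with $n+x\sqrt n+o(\sqrt n)$ customers, and those in service have independent residual times with density $\bar F$. By \cite{MM}, the centered and scaled number of customers converges weakly to the solution of
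\begin{equation}\label{X}
X(t)=\zeta(t)-\beta+\big(x+\beta-\zeta(0)\big)R(t)+x^+\big(\bar F(t)-R(t)\big)+\int_0^tk(t-s)X^+(s)\,\dd s .
\end{equation}
For $b>x^+$ let $T_x(b)=\inf\{t\ge0:X(t)\ge b\}$. All results concern this limit process, so $n\to\infty$ is taken before $b\to\infty$.

For a path $y$ on $\R$ put $\Psi y=y-k*y^+$. The Cameron-Martin space of $\zeta$ is the Sobolev space $H=H^1(\R)$ with the norm
\[
\|h\|_H^2=\frac1{2\pi}\int_\R\frac{\omega^2|\hat h(i\omega)|^2}{2-2\Re\hat f(i\omega)}\,\dd\omega .
\]
Define
\begin{equation}\label{sigma}
\sigma=\sup\{y(0):\ y\in H,\ \|\Psi y\|_H\le1\}.
\end{equation}

\begin{theorem}[Exponential limit law]\label{thm1}
Assume \eqref{A}, and let $\theta>0$ and $\beta,x\in\R$. Then $0<\sigma<\infty$, and $X(t)$ converges in total variation to a random variable $X_\infty$ whose law does not depend on $x$. As $b\to\infty$, $\log\Prob(X_\infty>b)\sim-b^2/2\sigma^2$,
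\begin{equation}\label{mean}
\E[T_x(b)]\sim\frac{\sigma^4}{b^2\,\Prob(X_\infty>b)},
\end{equation}
and $T_x(b)/\E[T_x(b)]$ converges in distribution, with all moments, to an exponential random variable with unit mean.
\end{theorem}

To evaluate \eqref{mean}, let $u=\sum_{j\ge1}f^{*j}$ be the renewal density and set
\begin{equation}\label{cv}
c(t)=\e^{-\theta t}\Big(1+\int_0^t\e^{\theta s}(u(s)-1)\,\dd s\Big),\qquad v(t)=2\int_0^t\e^{-\theta s}c(s)\,\dd s .
\end{equation}
We use two conditions.
\begin{itemize}
\item[(D)] $v(t)<v(\infty)$ for all $t\ge0$.
\item[(R)] $c(t)>0$ for large $t$, and $c'(t)/c(t)\to-\kappa\le0$ and $\e^{\theta t}c(t)\to\gamma\in(0,\infty]$ as $t\to\infty$. If $\kappa=0$, then also $c'(t)+\e^{-\theta t}\le0$ for large $t$.
\end{itemize}
Condition (D) holds whenever $c>0$. It ensures that no servers idle along the most likely path to congestion. Condition (R) says that the remote past of this path decays regularly.

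\begin{theorem}[Exact asymptotics]\label{thm2}
Assume \eqref{A}, {\rm(D)} and {\rm(R)}. Then
\begin{equation}\label{sig2}
\sigma^2=v(\infty)=\frac1\theta\Big(\frac1{1-\hat f(\theta)}-\frac1\theta\Big),
\end{equation}
and there is a constant $K=K(F,\theta,\beta)\in(0,\infty)$ such that, as $b\to\infty$,
\begin{align}
\Prob(X_\infty>b)&\sim\frac{K\sigma}{b\sqrt{2\pi}}\exp\Big(-\frac{(b+\beta/\theta)^2}{2\sigma^2}\Big),\label{tail}\\
\E[T_x(b)]&\sim\frac{\sqrt{2\pi}\,\sigma^3}{Kb}\exp\Big(\frac{(b+\beta/\theta)^2}{2\sigma^2}\Big).\label{kramers}
\end{align}
\end{theorem}

The constant $K$ accounts for the idleness that precedes the long final busy period. Its form depends on the regime: (i) subexponential memory, $\kappa=0$, or (ii) exponential memory, $\kappa>0$.

\begin{proposition}[Regime (i)]\label{prop1}
In Theorem \ref{thm2} let $\kappa=0$, and let $\iota(y)$ denote $\E[X_\infty^-]$ when $\beta$ is replaced by $y$. Then
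\begin{equation}\label{K1}
K=\exp\Big(-\int_{-\infty}^\beta\iota(y)\,\dd y\Big).
\end{equation}
\end{proposition}

\begin{proposition}[Regime (ii)]\label{prop2}
In Theorem \ref{thm2} let $\kappa>0$, and put $a=1/\gamma-\kappa$ and $h_0=1+a\int_0^\infty\e^{-\kappa t}R(t)\,\dd t$. Let $X$ be the stationary solution of $\Psi X=\zeta-\beta$ given by Lemma \ref{mix} below. Let $Z$ be the element of the closed linear span of $(\zeta(t))_{t\le0}$ with $\Cov(Z,\zeta(t))=h_0\e^{\kappa t}$ for $t\le0$, and let $\varsigma^2$ be its variance. Then, with $M=Z+a\int_{-\infty}^0\e^{\kappa t}X^-(t)\,\dd t$,
\begin{equation}\label{K2}
K=1+\frac a\kappa\int_0^\infty\E\big[X^-(0)\,\e^{yM-y^2\varsigma^2/2}\big]\,\dd y .
\end{equation}
\end{proposition}

Since $\sqrt n\,\iota$ approximates the mean number of idle servers, \eqref{K1} determines the prefactor of a rare event from an ordinary performance measure. We next verify the conditions.

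\begin{proposition}\label{classes}
Assume \eqref{A}.
\begin{itemize}
\item[\rm(a)] If $F$ is a finite mixture of exponentials, then {\rm(D)} and {\rm(R)} hold with $\kappa>0$ for every $\theta>0$.
\item[\rm(b)] If $f(t)=O(\e^{-\varepsilon t})$ for some $\varepsilon>0$, then {\rm(D)} and {\rm(R)} hold with $\kappa=\theta$ for all small $\theta>0$.
\item[\rm(c)] If $f(t)/\bar F(t)\to0$ and $\int_0^t\bar F(s)\bar F(t-s)\,\dd s\sim2\bar F(t)$, then {\rm(R)} holds with $\kappa=0$ for every $\theta>0$. Condition {\rm(D)} holds for all small $\theta>0$, and for every $\theta>0$ if $f/\bar F$ is nonincreasing.
\item[\rm(d)] For the Erlang distribution with two phases, {\rm(D)} and {\rm(R)} hold if $\theta<3$, while \eqref{sig2} is false if $\theta>3$.
\end{itemize}
\end{proposition}

Part (b) includes all phase-type laws. Part (c) includes the lognormal law and the Pareto law $\bar F(t)=(1+t/(p-1))^{-p}$, $p>3$, see \cite{Klu}; the latter has a decreasing hazard rate. For a mixture of two exponentials, \eqref{sig2} agrees with the exponent of \cite{GML}. Thus \eqref{tail} sharpens that result to an asymptotic equivalence and removes its restriction on $\theta$. When (D) or (R) fails, Theorem \ref{thm1} still applies, but we do not obtain the exact asymptotics of the tail.

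\section{Proof of Theorem \ref{thm1}}\label{sec:one}
The letter $C$ denotes finite positive constants that may change from line to line. In convolutions, $f$, $\bar F$ and decaying exponentials vanish on $(-\infty,0)$. We write $\delta$ for the unit mass at $0$ and $\partial$ for its derivative.

Let $\cA$ be the convolution algebra of measures $p_0\delta+p(t)\dd t$ with $\int(1+|t|)|p(t)|\dd t<\infty$, and let $\cA_+$ consist of those carried by $[0,\infty)$. We use the Wiener-L\'evy theorem \cite{GRS}: if $\Phi$ is analytic near the closure of the range of $\hat\mu$, then $\Phi(\hat\mu)$ is the transform of an element of the same algebra as $\mu$. The range is taken over $\Re z=0$ for $\cA$ and over $\Re z\ge0$ for $\cA_+$. With the weight $\e^{\varepsilon t}$ on $[0,\infty)$ it is taken over $\Re z\ge-\varepsilon$.

By \eqref{A}, $k$ and $\partial*k$ belong to $\cA_+$, and $(1+t)k(t)$ is bounded and integrable. Also
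\begin{equation}\label{khat}
1-\hat k(z)=(z+\theta)\frac{1-\hat f(z)}z,\qquad 1-\hat k(0)=\theta .
\end{equation}

\subsection{A stability estimate}
Put $[y]_t^2=y(t)^2+\int_0^\infty y(t-s)^2(1+s)^{-2}\dd s$.

\begin{lemma}\label{gain}
There is a constant $C$ such that, for all $m\ge0$ and all locally bounded $y$ with $[y]_t<\infty$,
\[
|y(t)-m|\le C\,[\Psi y-\theta m]_t .
\]
\end{lemma}

\begin{proof}
Take $t=0$, and let $q=y^+-m$ and $h=\Psi y-\theta m$. Then $(\delta-k)*q=h+y^-$. For $\vartheta\in(0,1)$ let $\nu=\delta-\vartheta\theta\e^{-\theta\cdot}$ and $\nu_1=\nu*(\delta-k)$. By \eqref{khat},
\[
\hat\nu_1=\vartheta(1-\hat f)+(1-\vartheta)(1-\hat k).
\]
On the imaginary axis, $\Re(1-\hat f)$ is nonnegative, and it is bounded away from zero outside every neighborhood of $0$. The function $\Re(1-\hat k)$ is bounded and is positive near $0$. We can therefore fix $\vartheta$ so that $\Re\hat\nu_1(i\omega)\ge\varepsilon_0>0$ for all $\omega$.

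Let $W(r)=1/(1+\varepsilon|r|)$, and take norms and integrals over $(-\infty,0]$. Since $1\le W(r)/W(r-s)\le1+\varepsilon s$ for $s\ge0$, every $\mu\in\cA_+$ satisfies
\[
\|W(\mu*q)-\mu*(Wq)\|_2\le\varepsilon\|Wq\|_2\int_0^\infty s\,|\mu|(\dd s).
\]
For small $\varepsilon$, Plancherel's theorem thus gives $\int W^2q\,(\nu_1*q)\ge\frac12\varepsilon_0\|Wq\|_2^2$. Choose $\varepsilon$ also so that $\vartheta\int_0^\infty\theta\e^{-\theta s}(1+\varepsilon s)^2\dd s\le1$. Then $\int W^2(\nu*y^-)\ge0$. Moreover $y^+(\nu*y^-)\le0$, because $y^+y^-=0$. Hence $\int W^2q\,(\nu*y^-)\le0$, and
\[
\tfrac12\varepsilon_0\|Wq\|_2^2\le\int W^2q\,(\nu*h)\le C\|Wq\|_2\|Wh\|_2 .
\]
Finally $y(0)-m=h(0)+(k*q)(0)$, and $|(k*q)(0)|\le C\|Wq\|_2$ by Cauchy-Schwarz.
\end{proof}

Let $\cE$ be the separable Banach space of continuous $y:\R\to\R$ with $y(t)=o(|t|^{1/4})$, normed by $\|y\|_\cE=\sup_t|y(t)|(1+|t|)^{-1/4}$. The process $\zeta$ takes values in $\cE$, and $H$ embeds compactly in $\cE$. For $y\in\cE$, Lemma \ref{gain} with $m=0$ gives
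\begin{equation}\label{gain2}
\|y\|_\cE\le C\|\Psi y\|_\cE,\qquad\|y\|_2\le C\|\Psi y\|_2 .
\end{equation}
Since $\partial*k\in\cA_+$, it follows that $y\in H$ if and only if $\Psi y\in H$.

\subsection{A stochastic differential equation with memory}
\begin{lemma}\label{wold}
There are $\mu_1\in\cA_+$ and a function $\alpha\in\cA_+$, with $(1+t)\alpha(t)$ bounded and $\hat\alpha>0$ on $[0,\infty)$, such that $(\partial+\mu_1)*\alpha=\delta$ and $2|\hat\alpha(i\omega)|^2$ is the spectral density of $\zeta$.
\end{lemma}

\begin{proof}
The spectral density is $S(\omega)=(2-2\Re\hat f(i\omega))/\omega^2>0$. The function $(1+\omega^2)S(\omega)/2$ is the Fourier transform of $\delta+\rho$, where $\rho(t)=\frac12(R(t)-f(|t|))$. By \eqref{A}, both $\rho$ and $\rho'$ lie in $\cA$. The Wiener-L\'evy theorem, applied to $w^{-1}\log(1+w)$, gives $\delta+\rho=\exp(\psi)$ with $\psi\in\rho*\cA$ real and even. In particular $\psi'\in\cA$, so $\psi_+=\psi1_{[0,\infty)}$ satisfies $\partial*\psi_+\in\cA_+$. Take
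\[
\alpha=\e^{-\cdot}*\exp(\psi_+),\qquad\mu_1=\exp(-\psi_+)+\partial*\big(\exp(-\psi_+)-\delta\big).
\]
Here $\mu_1\in\cA_+$ because $\exp(-\psi_+)-\delta\in\psi_+*\cA_+$.
\end{proof}

Thus $\zeta(t)=\sqrt2\int_{-\infty}^t\alpha(t-s)\,\dd B(s)$ for a two-sided Brownian motion $B$. Let $\bar\mu=1/\hat\alpha(0)$ be the total mass of $\mu_1$, and define
\[
\mu_2=(\partial+\mu_1)*k\in\cA_+,\qquad\cD y=-\mu_1*y+\mu_2*y^+ .
\]
For $y\in H$ we call $\xi=y'-\cD y$ the \emph{control} of $y$. It satisfies
\begin{equation}\label{control}
\Psi y=\alpha*\xi,\qquad\|\Psi y\|_H^2=\tfrac12\|\xi\|_2^2 .
\end{equation}
A path in $H$ can be continued from any time with any square integrable control, and by Lemma \ref{gain} the new path is again in $H$. The equation $\Psi X=\zeta-\beta$ on $\R$ becomes
\begin{equation}\label{sde}
\dd X=(\cD X-\beta\bar\mu)\,\dd t+\sqrt2\,\dd B .
\end{equation}

The past acts on the future only through an additive drift. We therefore take as a \emph{state} a point $z=(x,D)$ of the Hilbert space $\mathbb S=\R\times L^2(0,\infty)$. Let $\Prob_z$ be the law of the unique strong solution of the Lipschitz equation
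\begin{equation}\label{sdez}
\dd X(t)=\big(D(t)+\cD(X1_{[0,\infty)})(t)-\beta\bar\mu\big)\dd t+\sqrt2\,\dd B(t),\qquad X(0)=x.
\end{equation}
The state at time $t$ is $z_t=(X(t),D_t)$ with $D_t(s)=D(t+s)+\cD(X1_{[0,t]})(t+s)$. For a solution of \eqref{sde} on $\R$ we put $D_t(s)=\cD(X1_{(-\infty,t]})(t+s)$. Let $\cF_t$ denote the past up to time $t$. By uniqueness, the law of $X(\tau+\cdot)$ given $\cF_\tau$ is $\Prob_{z_\tau}$ for finite stopping times $\tau$. Besides the Hilbert norm $\|z\|$ we use
\[
|z|=|x|+\sup_{s>0}(1+s)^{3/4}|D(s)| .
\]

We shall need the following observation.
\begin{itemize}
\item[(T)] For each $C_0$, the states $(X(t),\cD(X1_{(-\infty,t]})(t+\cdot))$ of all processes with $\sup_{r\le t}\E X(r)^2\le C_0$ form a tight family in $\mathbb S$.
\end{itemize}
Indeed, the second component $D$ satisfies $\E D(s)^2\le C(1+s)^{-2}$. By continuity of translations in $L^1$, applied to the densities of $\mu_1$ and $\mu_2$, it also has a uniform modulus of continuity in mean square. So it is approximated in mean square, uniformly over the family, by step functions on a fixed finite grid.

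\begin{lemma}\label{mix}
Equation \eqref{sde} has a stationary solution on $\R$ with $\E X(0)^2<\infty$, for which the increments of $B$ after $t$ are independent of $\cF_t$. As $t\to\infty$, the law of $X(t+\cdot)$ on $[0,\infty)$ under $\Prob_z$ converges in total variation to that of this solution. The convergence is uniform on compact subsets of $\mathbb S$, and uniform over $|z|\le t^{1/5}$.
\end{lemma}

\begin{proof}
Let $\cG_t=\sigma(X(s):s\ge t)$. If $X$ solves \eqref{sdez} for $z$, then $X(t)+(x'-x)(1-t)^+$ solves it for $z'=(x',D')$, with an adapted drift added to $B$. On every path, the $L^2(0,\infty)$ norm of this drift is at most $C\|z-z'\|$. The Girsanov density therefore has second moment at most $\exp(C\|z-z'\|^2)$, and for $A\in\cG_1$,
\begin{equation}\label{girs}
\Prob_{z'}(A)\le\e^{C\|z-z'\|^2}\Prob_z(A)^{1/2},\qquad|\Prob_{z'}(A)-\Prob_z(A)|\le\big(\e^{C\|z-z'\|^2}-1\big)^{1/2}.
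\end{equation}

Under $\Prob_z$, extend $X$ by zero to negative times. Then
\[
\Psi X(t)=x\alpha(t)+\int_0^t\alpha(t-s)\big((D(s)-\beta\bar\mu)\dd s+\sqrt2\,\dd B(s)\big),
\]
so Lemma \ref{gain} gives $\E_zX(t)^2\le C+C|z|^2(1+t)^{-3/2}$. Suppose $t\ge1$ and $|z|\le2t^{1/5}$. The second moments on $[t/2,t]$ are then bounded. The contribution to $D_t$ of $D$ and of the path on $[0,t/2]$ has mean square norm $O((1+|z|^2)t^{-1/2})=o(1)$. By (T), $z_t$ is within $o(1)$ in probability of a fixed tight family, uniformly in such $z$.

Let $A\in\bigcap_t\cG_t$, and write $A=\{X(t+\cdot)\in A_t\}$ with $A_t\in\cG_1$. Under $\Prob_0$, martingale convergence gives $\Prob_{z_j}(A_j)\to1_A$. If $0<\Prob_0(A)<1$, then, as $z_j$ is bounded in probability, there are bounded sequences $z_j',z_j''$ with $\Prob_{z_j'}(A_j)\to0$ and $\Prob_{z_j''}(A_j)\to1$. This contradicts \eqref{girs}, so the tail $\sigma$-field is $\Prob_0$-trivial.

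Let $d_t(z)$ be the total variation distance between $\Prob_z$ and $\Prob_0$ on $\cG_t$. Since $\Prob_z\ll\Prob_0$ on $\cG_1$, reverse martingale convergence gives $d_t(z)\to0$. By \eqref{girs} the functions $d_t$, $t\ge1$, are uniformly equicontinuous, so the convergence is uniform on compact sets. The distance between the law of $X(t+\cdot)$ under $\Prob_z$ and that of $X(t_0+\cdot)$ under $\Prob_0$ is at most $\E_zd_{t_0}(z_{t-t_0})$, and we have shown that
\[
\lim_{t_0\to\infty}\limsup_{t\to\infty}\sup_{|z|\le t^{1/5}}\E_z\,d_{t_0}(z_{t-t_0})=0 .
\]
Taking $z=0$ shows that the laws are Cauchy, and both uniform statements follow.

The limit is shift invariant and extends to $\R$. As second moments are bounded, the kernels in $\Psi X$ and $\cD X$ can be truncated with uniformly small error in mean square. Hence \eqref{sde}, the independence of future increments of $B$, and the identity $\Psi X=\zeta-\beta$ pass to the limit.
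\end{proof}

The process \eqref{X} fits this framework. Let $\phi$ be the sum of the two terms in \eqref{X} that involve $x$, extended by zero to $t<0$. Applying $\partial+\mu_1$ shows that $X$ solves \eqref{sdez} with the $\cF_0$-measurable function
\[
D=\phi'+\mu_1*\phi-\mu_1*\big((\zeta-\beta)1_{(-\infty,0)}\big)\quad\text{on }(0,\infty),
\]
and $|z_0|\le C(1+\|\zeta\|_\cE)$. This proves convergence to $X_\infty$. For this process and for the stationary one, Lemma \ref{gain} bounds $|z_t|$ on $[j,j+1]$ by $C(1+\|\zeta\|_\cE+\|\zeta(j+\cdot)\|_\cE)$. By Fernique's theorem,
\begin{equation}\label{gauss}
\Prob\Big(\sup_{j\le t\le j+1}|z_t|>w\Big)\le C\e^{-w^2/C}\qquad\text{for all }j,w\ge0 .
\end{equation}
From now on $X$ is the stationary solution, unless stated otherwise.

\subsection{The shape of an exceedance}
By \eqref{gain2}, $0<\sigma<\infty$. Put $I=1/2\sigma^2$ and $J(y)=\frac12\|\Psi y\|_H^2$, with $J=\infty$ outside $H$. We use two facts about Gaussian measures \cite{Led}. First, $\zeta/b$ satisfies the large deviation principle in $\cE$ with speed $b^2$ and rate $\frac12\|\cdot\|_H^2$. Second, by Borell's inequality, if $\Prob(\zeta\in A)\ge\frac12$, then $\zeta\in A+\{h:\|h\|_H\le r\}$ outside an event of probability at most $\e^{-r^2/2}$.

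\begin{lemma}\label{ldp}
The map $\Psi:\cE\to\cE$ is continuous and proper, and $X/b$ satisfies the large deviation principle in $\cE$ with speed $b^2$ and good rate function $J$.
\end{lemma}

\begin{proof}
Continuity is clear. Suppose $\Psi y_j\to h$. By Lemma \ref{gain}, $|y_j(t)|\le C[h]_t+o(1)(1+|t|)^{1/4}$, where $[h]_t=o(|t|^{1/4})$. The functions $y_j-\Psi y_j=k*y_j^+$ are locally equi-Lipschitz. So $(y_j)$ is relatively compact, and $\Psi$ is proper and closed. Since $\Psi(X/b)=(\zeta-\beta)/b$, the upper bound and goodness follow.

Compactly supported paths are dense in $H$, and $J$ is continuous on $H$. For the lower bound it thus suffices to consider an open set $U$ containing a compactly supported $y\in H$. By Lemma \ref{gain}, any preimage of $\Psi y$ vanishes near $-\infty$, and then it equals $y$ by Gronwall's inequality. So the complement of $\Psi(U^c)$ is a neighborhood of $\Psi y$, and the lower bound follows from that for $\zeta/b$.
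\end{proof}

In particular $\log\Prob(X(0)>b)\sim-Ib^2$. The set $\cO=\{y:y(0)=1,\ J(y)=I\}$ is nonempty and compact in $\cE$.

\begin{lemma}\label{shape}
Every $y\in\cO$ satisfies $\cD y(0)=-2I$ and $y(t)<1$ for $t>0$. There is an $\varepsilon>0$ such that for large $b$,
\begin{equation}\label{pair}
\sup_{t\ge2}\Prob\Big(\max_{[0,1]}X\ge b,\ \max_{[t,t+1]}X\ge b\Big)\le\e^{-(I+\varepsilon)b^2}.
\end{equation}
\end{lemma}

\begin{proof}
By switching off the control after time $t$, we see that every path in $H$ satisfies
\begin{equation}\label{dp}
\tfrac14\int_{-\infty}^t\xi^2\ge I\,y^+(t)^2 .
\end{equation}
Let $y\in\cO$. Then $y\le1$, and $\xi=0$ on $(0,\infty)$. Continuing from time $0$ with the control $4I$ instead, \eqref{dp} gives $4I^2t\ge2I(\cD y(0)+4I)t+o(t)$. So $\cD y(0)\le-2I$. For small $t>0$, \eqref{dp} at time $-t$ and $y(-t)^2\ge1-2\int_{-t}^0(\cD y+\xi)$ give
\[
2I\int_{-t}^0\cD y\ge\int_{-t}^0\big(\tfrac14\xi^2-2I\xi\big)\ge-4I^2t .
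\]
Hence $\cD y(0)=-2I$. If $y(t)=1$ for some $t>0$, then $y(t+\cdot)\in\cO$ and $y'(t)=\cD y(t)=-2I$, which is impossible at a maximum.

If \eqref{pair} fails, there are $b_j\to\infty$ and $t_j\ge2$ for which the probability exceeds $\exp(-(I+1/j)b_j^2)$. Apply Borell's inequality to $A=\{w:\|w\|_\cE\le C,\ \|w(t_j+\cdot)\|_\cE\le C\}$. It yields realizations $y_j$ of $X/b_j$ that reach $1$ in both intervals and satisfy $\Psi y_j=h_j+w_j$. Here $\frac12\|h_j\|_H^2\le I+1/j$, and both $w_j$ and $w_j(t_j+\cdot)$ tend to $0$ in $\cE$.

Along a subsequence, $h_j\to h$ weakly in $H$ and $y_j\to y$ in $\cE$, with $\Psi y=h$. Since $y$ reaches $1$, we have $J(y)=I$, and so $h_j\to h$ strongly. If $(t_j)$ has a finite limit point, then $y$ reaches $1$ twice, which we have excluded. If $t_j\to\infty$, then $h_j(t_j+\cdot)\to0$ in $\cE$. By \eqref{gain2} also $y_j(t_j+\cdot)\to0$, again a contradiction.
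\end{proof}

\subsection{Counting exceedances}
Let $t_b=\sigma^4/(b^2\Prob(X(0)>b))=\e^{(I+o(1))b^2}$ and $\Delta=b^{10}$. Define
\[
\tau_1=\inf\{t\ge0:X(t)\ge b\},\qquad\tau_{i+1}=\inf\{t\ge\tau_i+\Delta:X(t)\ge b\},
\]
and $N(w)=\#\{i:\tau_i\le wt_b\}$. We first prove that
\begin{equation}\label{count}
\E N(w)\to w\qquad\text{for every }w>0 .
\end{equation}

Fix $\eta\in(0,2I)$. By Lemma \ref{shape} and compactness there are $\eta_1,\eta_2\in(0,1)$ such that every $y$ within distance $\eta_2$ of $\cO$ has $|\cD y+2I|<\eta/2$ on $[0,\eta_1]$ and $y<1$ on $[\eta_1,2]$. Call an integer $j\in[0,wt_b]$ \emph{bad} if there is an $s\in[j,j+1]$ with $X(s)\ge b$ for which one of the following holds:
\begin{itemize}
\item $X(s+\cdot)/b$ is at distance at least $\eta_2$ from $\cO$;
\item $X$ reaches $b$ in $[j+2,j+\Delta+2]$;
\item $j=0$ or $j\ge wt_b-2$.
\end{itemize}
The first case defines a closed set of paths on which $\inf J>I$. By Lemma \ref{ldp} and \eqref{pair}, the expected number of bad integers is $O(\e^{-b^2/C})$.

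Let $S_i$ be the time spent above $b$ during $[\tau_i,\tau_i+\Delta)\cap[0,wt_b]$. By stationarity,
\[
\E\sum_{i\le N(w)}S_i=wt_b\,\Prob(X(0)>b)=\frac w{(2Ib)^2}.
\]
Suppose that neither $\lfloor\tau_i\rfloor$ nor, for $i>1$, $\lfloor\tau_{i-1}\rfloor$ is bad. Then $X(\tau_i)=b$, the drift on $[\tau_i,\tau_i+\eta_1]$ is within $\eta b$ of $-2Ib$, and $X<b$ on $[\tau_i+\eta_1,\tau_i+\Delta]$. So $S_i$ lies between the two variables
\[
S_i^\pm={\rm Leb}\big\{t\in[0,\eta_1]:\sqrt2\,(B(\tau_i+t)-B(\tau_i))>(2I\pm\eta)bt\big\}.
\]
These are independent of $\cF_{\tau_i}$. Since $\int_0^\infty\Prob(\sqrt2B(t)>mt)\,\dd t=m^{-2}$, we have $\E S_i^\pm\sim((2I\pm\eta)b)^{-2}$. The remaining indices contribute at most $2\Delta$ times the number of bad integers, which has mean $o(b^{-2})$. Wald's identity and $\eta\downarrow0$ give \eqref{count}.

Now take a subsequence along which $\tau_1/t_b$ converges to a law $Q$ on $[0,\infty]$. By \eqref{count}, $Q([0,w))\le w$. By \eqref{gauss}, $|z_t|\le b^2=\Delta^{1/5}$ for all $t\le wt_b$, except on an event of probability $O(t_b\e^{-b^4/C})$. As $N(w)\le wt_b+1$, this event contributes $o(1)$ to $\E N(w)$.

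On $\{|z_{\tau_i}|\le b^2\}$, Lemma \ref{mix} shows that the conditional law of $\tau_{i+1}-\tau_i-\Delta$ given $\cF_{\tau_i}$ is uniformly within $o(1)$ of the law of $\tau_1$. Hence $(\tau_i/t_b)_{i\ge1}$ converges to a renewal sequence with step law $Q$. Moreover, each such step exceeds $t_b/2$ with conditional probability at least $1/4$, so $N(w)$ is uniformly integrable. By \eqref{count}, the renewal function of $Q$ is $w$. Thus $\hat Q(z)/(1-\hat Q(z))=1/z$, and $Q$ is the unit exponential law.

Finally consider the process \eqref{X}. By \eqref{gauss}, $\Prob(T_x(b)\le\Delta)\to0$, so Lemma \ref{mix} shows that $T_x(b)/t_b$ has the same limit. Divide $[0,2j^2t_b]$ into $j$ blocks of length $2jt_b$. Suppose a block starts in a state with $|z|\le(jt_b)^{1/5}$. For large $b$, Lemma \ref{mix} shows that $b$ is then reached in its second half with conditional probability at least $1/2$. Hence
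\[
\Prob(T_x(b)>2j^2t_b)\le2^{-j}+Cj\exp(-j^{2/5}/C)
\]
uniformly in large $b$. All moments therefore converge, and $\E T_x(b)\sim t_b$. \qed

\section{Proofs of Theorem \ref{thm2} and Propositions \ref{prop1} and \ref{prop2}}\label{sec:two}
By Theorem \ref{thm1}, \eqref{kramers} follows from \eqref{tail}. We compare $X$ with the Gaussian process obtained by replacing $X^+$ with $X$.

\subsection{The linear system}
By \eqref{khat}, $1-\hat k$ has no zeros in $\Re z\ge0$. So $\delta-k$ has an inverse $G=\delta+g(t)\dd t\in\cA_+$, of total mass $1/\theta$. Comparing Laplace transforms gives
\begin{equation}\label{ident}
c(t)=\int_{[0,t]}R(t-s)\,G(\dd s),\qquad g(t)=c'(t)+\e^{-\theta t},\qquad(\bar F*G)(t)=\e^{-\theta t}.
\end{equation}
In particular $c(\infty)=0$. Also $v(\infty)=2\hat c(\theta)$, which is the last expression in \eqref{sig2}.

Let $\ell_t(h)=\int_{[0,t]}h(-s)G(\dd s)$ and $\ell=\ell_\infty$. For $s,t\ge0$,
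\begin{equation}\label{cov}
\Cov\big(\ell_t(\zeta(\cdot-s)),\ell_{t+s}(\zeta)\big)-c(t)c(t+s)=\tfrac12\e^{\theta s}\big(v(t+s)-v(s)\big)+\tfrac12\e^{-\theta s}v(t).
\end{equation}
Indeed, both sides vanish at $t=0$, and by \eqref{ident} both have $t$-derivative $\e^{-\theta t}c(t+s)+\e^{-\theta(t+s)}c(t)$. Since $\Cov(\ell_t(\zeta),\zeta(-t))=c(t)$, the case $s=0$ reads
\begin{equation}\label{var}
{\rm Var}\big(\ell_t(\zeta)-c(t)\zeta(-t)\big)=v(t).
\end{equation}
Put $h_*(t)=\Cov(\zeta(t),\ell(\zeta))$ and $y_*=G*h_*$. The function $y_*$ is even, and letting $t\to\infty$ in \eqref{cov} gives
\[
y_*(\pm s)=\tfrac12\e^{\theta s}\big(v(\infty)-v(s)\big)+\tfrac12\e^{-\theta s}v(\infty).
\]
This is positive by (D). Therefore $\Psi y_*=h_*$ and $\|h_*\|_H^2=y_*(0)=v(\infty)$.

For $y\in\cE$ define the continuous functionals
\[
Y_t[y]=\ell(\Psi y)+\int_t^\infty g(s)\,y^-(-s)\,\dd s .
\]
Since $y^+=G*(\Psi y+y^-)$, we have $Y_0[y]=y(0)$. In general, $Y_t[y]$ is the value at time $0$ if the linear dynamics are used from time $-t$ on.

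\subsection{An energy inequality}
\begin{lemma}\label{energy}
Let $y\in H$ and $t\ge0$. Suppose that $y(-t)=0$, or that $y(-t)<0$ and $c(t)\ge0$. Then
\[
Y_t[y]\le\sqrt{v(t)}\,\|\Psi y\|_H .
\]
\end{lemma}

\begin{proof}
For $\varphi\in L^2(\dd r\,F(\dd w))$ put
\[
(\mathcal N\varphi)(s)=\iint\varphi(r,w)1_{\{r\le s<r+w\}}\,\dd r\,F(\dd w).
\]
Here $r$ is the time at which a service starts and $w$ is its length. The indicators for $s$ and $s'$ have inner product $R(s-s')$. So $\|h\|_H$ is the least norm of a $\varphi$ with $\mathcal N\varphi=h$. Choose such a $\varphi$ for $h=\Psi y$.

Let $p=(y^+)'+\theta y^+$ and $\chi(r,w)=\varphi(r,w)-p(r)$. Since $\bar F*p=(\delta-k)*y^+$, we have $\mathcal N\chi=-y^-$. The derivative of $\mathcal N\chi$ is $e-d$, where
\[
e(r)=\int\chi(r,w)F(\dd w),\qquad d(r)=\int\chi(r-w,w)F(\dd w)
\]
are the rates of entry into and departure from service. Almost everywhere, $e=d$ on $\{y>0\}$ and $p=0$ on $\{y\le0\}$. In both cases
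\[
\int\big(\chi(r,w)^2-\varphi(r,w)^2\big)F(\dd w)=e(r)^2-(e(r)+p(r))^2\le d(r)^2\le\int\chi(r-w,w)^2F(\dd w).
\]
Integration over $r\le-t$ yields
\[
\iint\chi^2\,1_{\{r\le-t<r+w\}}\le\iint\varphi^2\,1_{\{r\le-t\}} .
\]
Hence $\tilde h=\mathcal N(\chi1_{\{r\le-t<r+w\}}+\varphi1_{\{r>-t\}})$ satisfies $\|\tilde h\|_H\le\|h\|_H$. Because $y^+(-t)=0$, on $[-t,\infty)$ we have
\[
\tilde h=h-\bar F*(p1_{(-\infty,-t)})=h+k*(y^+1_{(-\infty,-t)}).
\]
In particular $\tilde h(-t)=y(-t)$. The function $q=G*(h+y^-1_{(-\infty,-t)})$ equals $y^+$ before $-t$, so $(\delta-k)*(q1_{[-t,\infty)})=\tilde h$ on $[-t,\infty)$. Consequently
\[
Y_t[y]=q(0)=\ell_t(\tilde h)\le\ell_t(\tilde h)-c(t)\tilde h(-t)\le\sqrt{v(t)}\,\|\tilde h\|_H,
\]
where the last step is \eqref{var}.
\end{proof}

\subsection{Reduction to an exponential moment}
Fix a large $L$ with $c>0$ and $c'<0$ on $[L,\infty)$; it will be increased below. Let $t\in\{0,L\}$, and suppose that $\|\Psi y\|_H^2\le v(\infty)\le Y_t[y]$. By (D) and Lemma \ref{energy}, $y(-t)>0$. If $y$ had a last zero $-t'<-t$, then $Y_t[y]=Y_{t'}[y]<v(\infty)$. So $y>0$ on $(-\infty,-t]$ and $Y_t[y]=\ell(\Psi y)$. Equality in Cauchy-Schwarz forces $\Psi y=h_*$. Then $y=y_*$ on $(-\infty,-t]$, and hence everywhere.

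The case $t=0$ proves $\sigma^2=v(\infty)$. We also see that $\inf J>I$ on each of the closed sets $\{Y_t\ge1,\ \min_{[-L,0]}y\le0\}$, $t\in\{0,L\}$. Since $X(0)=Y_L[X]$ when $X>0$ on $[-L,0]$, Lemma \ref{ldp} gives an $\varepsilon>0$ with
\begin{equation}\label{local}
\Prob(X(0)>b)=\Prob(Y_L[X]>b)+O(\e^{-(I+\varepsilon)b^2}).
\end{equation}
Define
\[
U_t=Y_t[X]+\frac\beta\theta=\ell(\zeta)+\int_t^\infty g(s)X^-(-s)\,\dd s,\qquad K(\lambda)=\E\,\e^{\lambda U_L-\lambda^2\sigma^2/2}.
\]
With $\Gamma=\alpha*G$ we have $\ell(\zeta)=\sqrt2\int_{-\infty}^0\Gamma(-r)\dd B(r)$. Let $\varsigma_t^2=2\int_t^\infty\Gamma^2$. Then $U_t$ is the sum of an $\cF_{-t}$-measurable variable and an independent centered Gaussian variable of variance $\sigma^2-\varsigma_t^2$. This variance is positive for $t>0$, as $\Gamma(0+)=1$.

It suffices to prove that
\begin{equation}\label{goal}
K(\lambda)\to K\in(0,\infty)\qquad\text{as }\lambda\to\infty .
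\end{equation}
To see this, take $\lambda=(b+\beta/\theta)/\sigma^2$ and tilt the probability measure by $\e^{\lambda U_L}$. The moment generating function of $U_L-\lambda\sigma^2$ becomes $\e^{s^2\sigma^2/2}K(\lambda+s)/K(\lambda)$, so this variable converges in law to $N(0,\sigma^2)$. It retains an independent Gaussian summand of fixed variance. Its densities $p_\lambda$ are therefore uniformly bounded and equi-Lipschitz, and $p_\lambda(0)\to1/(\sigma\sqrt{2\pi})$. Thus
\[
\Prob(Y_L[X]>b)=K(\lambda)\e^{-\lambda^2\sigma^2/2}\int_0^\infty\e^{-\lambda s}p_\lambda(s)\,\dd s\sim\frac{K\e^{-\lambda^2\sigma^2/2}}{\lambda\sigma\sqrt{2\pi}},
\]
and \eqref{tail} follows from \eqref{local}.

In both regimes put $a=1/\gamma-\kappa$ and
\[
h_0=1+a\int_0^\infty\e^{-\kappa t}R(t)\,\dd t=\int_0^\infty\e^{-\kappa t}\big(\bar F(t)+R(t)/\gamma\big)\dd t>0 .
\]
By \eqref{ident},
\[
h_*(-t)=c(t)+\int_0^\infty R(s)g(t+s)\,\dd s,\qquad h_*'(-t)=\e^{-\theta t}-\int_0^\infty\bar F(s)g(t+s)\,\dd s .
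\]
Also $2\Gamma(t)=(h_*'+\mu_1*h_*)(-t)$. Since $c$ is eventually decreasing, (R) and dominated convergence give, as $t\to\infty$,
\begin{equation}\label{asym}
\frac{g(t)}{c(t)}\to a,\qquad\frac{h_*(-t)}{c(t)}\to h_0,\qquad\frac{h_*'(-t)}{c(t)}\to\kappa h_0,\qquad\frac{\Gamma(t)}{c(t)}\to\gamma_0:=\frac{h_0}{2\hat\alpha(\kappa)} .
\end{equation}

\subsection{Regime (i)}
Here $\gamma=\infty$, $a=0$, $h_0=1$ and $2\gamma_0=\bar\mu$. Let $\tilde\Prob$ have density $\exp(\lambda\ell(\zeta)-\lambda^2\sigma^2/2)$. Under $\tilde\Prob$, the process $\tilde\zeta=\zeta-\lambda h_*$ has the original law of $\zeta$, and \eqref{sde} holds with the additional drift $2\lambda\Gamma(-t)$. Moreover
\begin{equation}\label{Ktilt}
K(\lambda)=\tilde\E\exp\Big(\lambda\int_L^\infty g(s)X^-(-s)\,\dd s\Big).
\end{equation}
By (R) and \eqref{ident} we may assume $g\le0$ on $[L,\infty)$. It is then enough to find the limit in probability of the exponent.

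For $s\ge L$ put $w=\lambda c(s)$, and apply Lemma \ref{gain} with $m=w/\theta$:
\[
|X(-s)-w/\theta|\le C[\tilde\zeta-\beta]_{-s}+Cw\,[h_*/c(s)-1]_{-s}.
\]
By \eqref{asym}, $h_*(-s-r)/c(s)$ is bounded for $r\ge0$ and large $s$, and it tends to $1$ for each $r$ as $s\to\infty$. For large $L$ the last term is thus at most $w/2\theta$. Hence
\begin{equation}\label{idle}
\tilde\E X(-s)^2\le C(1+w^2),\qquad\tilde\E X^-(-s)\le C\e^{-w^2/C}.
\end{equation}
Lemma \ref{gain} also gives $\iota(\beta-w)\le C\e^{-w^2/C}$.

Let $s_\lambda(w)\ge L$ solve $\lambda c(s)=w$, and put $V_\lambda(w)=X^-(-s_\lambda(w))$. By \eqref{ident}, the exponent in \eqref{Ktilt} equals
\[
-\int_0^{\lambda c(L)}V_\lambda(w)\,\dd w+\int_L^\infty\frac{\e^{-\theta s}}{c(s)}\,\lambda c(s)X^-(-s)\,\dd s .
\]
Since $\kappa=0$, the function $\e^{-\theta s}/c(s)$ is integrable. The second term therefore tends to zero in mean, by \eqref{idle} and dominated convergence. By \eqref{idle} again, it remains to show that for every $w_0$,
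\begin{equation}\label{lln}
\tilde\E\Big|\int_0^{w_0}\big(V_\lambda(w)-\iota(\beta-w)\big)\dd w\Big|\to0 .
\end{equation}

Fix $T\ge1$, and let $V_{\lambda,T}(w)=\tilde\E[V_\lambda(w)\mid\cF_{-s_\lambda(w)-T}]$. For $w\ne w'$ we have $|s_\lambda(w)-s_\lambda(w')|\to\infty$, because $\kappa=0$. The values of $V_\lambda-V_{\lambda,T}$ at $w$ and $w'$ are thus eventually orthogonal. By bounded convergence, $\int_0^{w_0}(V_\lambda-V_{\lambda,T})\dd w\to0$ in mean square.

Now fix $w$. By \eqref{idle} and (T), the states at time $-s_\lambda(w)-T$ are tight, uniformly in $\lambda$ and $T$. During the next $T$ time units the additional drift is $w\bar\mu+o(1)$, by \eqref{asym}. Up to an error that is negligible by \eqref{girs}, the process then evolves as in \eqref{sdez} with $\beta-w$ in place of $\beta$. Lemma \ref{mix} and the bound on second moments give
\[
\lim_{T\to\infty}\limsup_{\lambda\to\infty}\tilde\E|V_{\lambda,T}(w)-\iota(\beta-w)|=0 .
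\]
Integrating over $w$ proves \eqref{lln}. Hence \eqref{goal} holds with $K$ as in \eqref{K1}. \qed

\subsection{Regime (ii)}
We have $U_t\to\ell(\zeta)$ as $t\to\infty$. Differentiate $\e^{\lambda U_t}$ in $t$, condition on $\cF_{-t}$ and use stationarity. All integrals converge absolutely because $\|X\|_\cE$ has a Gaussian tail. This gives
\begin{equation}\label{duh}
K(\lambda)=1+\int_L^\infty\lambda g(t)\,\E\big[X^-(0)\,\e^{\lambda M_t-\lambda^2\varsigma_t^2/2}\big]\,\dd t,
\end{equation}
where
\[
M_t=\sqrt2\int_{-\infty}^0\Gamma(t-r)\,\dd B(r)+\int_{-\infty}^0g(t-r)X^-(r)\,\dd r .
\]
The variable $Z$ in Proposition \ref{prop2} is $\sqrt2\gamma_0\int_{-\infty}^0\e^{\kappa r}\dd B(r)$. For large $t$ we have $c(t+s)\le\e^{-\kappa s/2}c(t)$. So by \eqref{asym}, the two kernels of $M_t/c(t)$ converge in $L^1$ and $L^2$ to those of $M$, and $\varsigma_t/c(t)\to\varsigma$. By the inequalities of Jensen and Cauchy-Schwarz,
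\begin{equation}\label{diff}
\E\exp\big(w|M_t/c(t)-M|\big)\le C\e^{\varepsilon_tw^2}\quad\text{for all }w\ge0,\qquad\varepsilon_t\to0 .
\end{equation}

Integration by parts gives $Z=\gamma_0\big(\zeta(0)+\int_{-\infty}^0\e^{\kappa r}(\mu_1*\zeta-\kappa\zeta)(r)\dd r\big)$. Substituting $\zeta=\Psi X+\beta$ shows that $M$ differs by a constant from $M[X]$, where $M[\cdot]$ is a continuous, positively homogeneous functional on $\cE$. On a path $y\in H$ with control $\xi$,
\[
M[y]=\int_{-\infty}^0\e^{\kappa r}\big(\gamma_0\xi(r)+ay^-(r)\big)\dd r .
\]
The key point is the strict inequality
\begin{equation}\label{gap}
\varsigma_-:=\max\{M[y]:\ \|\Psi y\|_H\le1,\ y(0)\le0\}<\varsigma .
\end{equation}
The maximum exists by Lemma \ref{ldp}. Let $y$ attain it.

Suppose first that $\gamma=\infty$, so that $a<0$. Then $M[y]\le\varsigma$ by Cauchy-Schwarz. Equality requires that, on $(-\infty,0]$, $y^-=0$ and $\xi$ is a positive multiple of $\e^{\kappa r}$. But then $y(0)=(G*\alpha*\xi)(0)>0$, which is excluded.

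Suppose next that $\gamma<\infty$, so that $\kappa=\theta$, and assume $\varsigma_->0$. Let
\[
m=\int_{-\infty}^0\big(\Gamma(t-r)\xi(r)+g(t-r)y^-(r)\big)\dd r,
\]
so that $m\sim\varsigma_-c(t)$ as $t\to\infty$. Consider the path that equals $my(t+\cdot)$ before time $-t$, has control $2\Gamma(-r)$ for $r\in[-t,0]$, and has zero control afterwards. For large $t$, Lemma \ref{energy} applies to it and gives
\[
m^2+\sigma^2-\varsigma_t^2\le\sqrt{v(t)}\,\big(m^2+\sigma^2-\varsigma_t^2\big)^{1/2}.
\]
Thus $m^2\le\varsigma_t^2-(v(\infty)-v(t))$. Dividing by $c(t)^2\sim\gamma^2\e^{-2\theta t}$ and letting $t\to\infty$ gives $\varsigma_-^2\le\varsigma^2-1/(\theta\gamma)$. This proves \eqref{gap}.

By Lemma \ref{ldp} and Varadhan's lemma \cite[Section 4.3]{DZ},
\[
\E[\e^{wM};X(0)\le0]\le\exp\big((\varsigma_-^2/2+o(1))w^2\big)\qquad\text{as }w\to\infty .
\]
Combine this with \eqref{diff} and \eqref{gap} by H\"older's inequality, using an exponent close to one on the factor $\e^{wM}1_{\{X(0)\le0\}}$. If $L$ is large, the expectation in \eqref{duh} is then at most $C\e^{-w^2/C}$ for all $t\ge L$, where $w=\lambda c(t)$. Change the variable from $t$ to $w$ and note that $-g/c'\to a/\kappa$. Dominated convergence shows that $K(\lambda)$ converges to the finite number $K\ge0$ in \eqref{K2}.

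It remains to show that $K>0$. Let $A(w)=\E\exp(wM-w^2\varsigma^2/2)$. The computation that led to \eqref{duh}, applied to $M$, gives
\[
A(w)=1+\frac a\kappa\int_0^w\E\big[X^-(0)\e^{rM-r^2\varsigma^2/2}\big]\dd r=K+O(\e^{-w^2/C}).
\]
The path $y(r)=h_0\hat G(\kappa)\e^{\kappa r}$, $r\le0$, is positive and has control $2\gamma_0\e^{\kappa r}$. Continued with zero control, it has $M[y]=\varsigma^2$ and $J(y)=\varsigma^2/2$. The lower bound in Varadhan's lemma gives $A(w)\ge\e^{-o(w^2)}$, which rules out $K=0$. \qed

\section{Proof of Proposition \ref{classes}}\label{sec:classes}
We begin with two sufficient conditions for (D). If $f/\bar F$ is nonincreasing, then the renewal function is concave by a theorem of Brown \cite{Bro}. So $u\ge1$ and $c(t)\ge\e^{-\theta t}$, and (D) holds for all $\theta$. In general,
\[
\e^{\theta t}c(t)\ge1+\int_0^t(u(s)-1)\,\dd s-\int_0^\infty(\e^{\theta s}-1)(1-u(s))^+\dd s .
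\]
By Wald's identity, $1+\int_0^t(u-1)$ is the mean overshoot of the renewal process over $t$. It is positive and continuous and has a positive limit. Hence
\begin{equation}\label{small}
(1-u(t))^+=O(\e^{-\varepsilon t})\quad\text{implies}\quad\inf_{t\ge0}\e^{\theta t}c(t)>0\ \text{ for all small }\theta .
\end{equation}

(a) The hazard rate is nonincreasing, so (D) holds and $\e^{\theta t}c(t)$ is nondecreasing. The rational function $\hat f$ is nonreal off the real axis, so $\hat c$ has only real poles. Thus $c$ is an exponential polynomial with real exponents that tends to zero, and (R) holds with $\kappa>0$.

(b) Take $\theta=1$ for the moment. The function $1-\hat k$ has no zeros in some half-plane $\Re z\ge-\varepsilon'$, so $G$ has an exponential moment. Then $g=k*G$, $c'$, $c$ and $u-1=c'+c$ all decay exponentially. Since $u$ does not depend on $\theta$, \eqref{small} gives (D) and $\gamma\in(0,\infty)$ for small $\theta$. Finally $c'/c=(u-1)/c-\theta\to-\theta$.

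(c) We show that $g\sim-\bar F/\theta$, a statement of the type proved in \cite{CNW}. The assumptions give $k/\bar F\to-\theta$, $\bar F(t-s)/\bar F(t)\to1$ and $\bar F(t-s)\le C_\varepsilon\e^{\varepsilon s}\bar F(t)$ for every $\varepsilon>0$. They also give
\begin{equation}\label{sub}
\frac1{\bar F(t)}\int_A^{t-A}\bar F(s)\bar F(t-s)\,\dd s\to2R(A).
\end{equation}
For large $A$, the inverse $G_A$ of $\delta-k1_{[0,A]}$ exists and has total variation at most twice that of $G$. As in (b), its density decays exponentially. Let $\psi=g/\bar F$ and $\Lambda(t)=\sup_{s\le t}|\psi(s)|$. The identity $G=G_A+G_A*(k1_{(A,\infty)})*G$ and \eqref{sub} yield
\[
|\psi(t)|\le C_A+CR(A)\Lambda(t)
\]
for large $t$, with $C$ independent of $A$. Choosing $A$ with $CR(A)<1/2$ shows that $\psi$ is bounded. Now divide $g=k+k*g$ by $\bar F$ and use \eqref{sub} again. This gives $(\delta-k)*\psi\to-\theta\hat G(0)=-1$, and convolution with $G$ gives $\psi\to-1/\theta$.

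By \eqref{ident}, $c\sim R/\theta$ and $c'/c\sim-\bar F/R\to0$. As $g$ is eventually negative, (R) holds with $\kappa=0$. Moreover $u-1=c'+\theta c\sim R$ is eventually positive, so \eqref{small} applies. The case of a nonincreasing hazard rate was treated above.

(d) Here $u(t)=1-\e^{-4t}$ and $\e^{\theta t}c(t)=1-\int_0^t\e^{(\theta-4)s}\dd s$. For $\theta<3$ this decreases to $(3-\theta)/(4-\theta)>0$, and (D) and (R) hold.

For $\theta>3$, $c$ changes sign once, at $t_*$ say, and $v(t_*)>v(\infty)$. Let $h(t)=\Cov(\zeta(t),\ell_{t_*}(\zeta))$, so that $\|h\|_H^2=v(t_*)$ by \eqref{var}. Since $R(t)=(1+t)\e^{-2t}$ for $t\ge0$, \eqref{ident} gives $h(-t_*-s)=-s\e^{-\theta t_*-2s}\le0$ for $s\ge0$. So $\Psi y=h$ has a solution $y\in H$ with $y=h$ on $(-\infty,-t_*]$. For $0\le s\le t_*$, the solution of the linear equation at time $-s$ is the right-hand side of \eqref{cov} with $t=t_*-s$. This is nonnegative and therefore equals $y(-s)$. Hence $y(0)=v(t_*)$, and \eqref{sigma} gives $\sigma^2\ge v(t_*)>v(\infty)$. \qed

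\end{document}
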